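# Minimax Label Complexity of Bounded Readout Correction for Every Frozen Mixture-of-Experts Router

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen mixture of $K$ experts can be adapted to new data by fitting an offset and a gain for each expert. The existing analysis of this correction ties the label budget to $K$. We determine the necessary budget router by router, when expert outputs, offsets and gains lie in $[-1,1]$, the noise is standard Gaussian, and the risk is taken in the worst case over the experts and the covariate distribution. For every set of routing vectors, the minimax risk is determined up to universal constants by an effective expert count, which measures how cheaply the routing weights can be capped. One tuning-free estimator, using forward passes and as many unlabeled as labeled points, attains this risk for all routers. For dense softmax routers with keys and features in a compact convex set, the worst-case risk from $n$ labels has order $\min\{1,K/n,\sqrt{\mathsf D/n}\}$, where $\mathsf D$ is the maximum diversity of the set under the Gaussian kernel. Their label cost therefore stops growing with $K$. Two examples show that standardized ridge correction and uncapped least squares both miss the optimal rate.

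## 1 Introduction

A mixture-of-experts (MoE) teacher predicts $\hat f(x)=\sum_k\pi_k(x)\mu_k(x)$, and a forward pass reveals both the routing weights $\pi_k(x)$ and the expert outputs $\mu_k(x)$. Anonymous (2026) use these readouts to repair a frozen teacher. Their estimator, ATF-kNN, adds a correction $\sum_k\pi_k(a_k+b_k\mu_k)$, fitted by ridge regression on standardized features after nearest-neighbor imputation. Without imputation, their certificate needs at least order $K\log K$ labels and a nonsingular feature covariance. Their Corollary 4 accordingly places the useful label budget at a multiple of $2K$.

We ask how far this budget can be lowered when the offsets and gains are bounded. The answer must depend on the router. A router that selects one expert per input creates $K$ separate regression problems. A router that spreads its weight makes individual coefficients harder to identify, but also makes each one matter less.

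We resolve this trade-off for bounded expert outputs and unit Gaussian noise, in the worst case over the experts and the covariate distribution. The contributions are:

1. **A characterization for every router.** We define an effective expert count $K_\gamma$. With $K_\gamma/\gamma^2$ labels, risk $O(\gamma^2)$ is attainable. With fewer, every estimator has risk $\Omega(\gamma^2)$, even if it knows the teacher and the covariate distribution (Theorem 1).
2. **One optimal estimator.** It learns caps on the routing weights from unlabeled covariates and then fits bounded coefficients. Its certificate allows misspecification and involves no condition number (Theorem 2).
3. **Sharp rates for softmax routing.** If the key and feature norms have product at most $\rho$, the worst-case risk is of order $\min\{1,K/n,\sqrt{\mathsf D/n}\}$. Here $\mathsf D$ has order $e^\rho$ in high dimension and $(1+\rho)^{d/2}$ in fixed dimension $d$ (Theorem 3 and Corollary 4).
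4. **Two separations.** ATF-kNN with a fixed tuning grid can need order $K$ labels where a constant number suffices. Least squares without caps can have risk of order at least $n^{-1/4}$ where $n^{-1/2}$ is attainable (Section 5).

## 2 Related Work

**Statistical theory of MoE models.** The correction model is that of Anonymous (2026), who prove no lower bound. Ghosh et al. (2026) study training a whole mixture. Their rates are linear in $K$, and their lower bound uses a router that sends disjoint groups of inputs to different experts. The rate $K/n$ for a worst-case dictionary is classical (Tsybakov, 2003). These results describe the hardest router, whereas Theorem 1 describes each one.

**Constrained regression.** For a given design, minimax rates are characterized by local entropy (Yang & Barron, 1999; Prasadan & Neykov, 2024), and linear estimators over boxes are optimal up to logarithms (Juditsky & Nemirovski, 2018). Entropy over all designs is controlled by shattering dimensions, in general with a logarithmic loss (Mendelson & Vershynin, 2003). Theorem 1 evaluates the worst case over designs in terms of the router, with no such loss. Our cap update uses the accumulator of AdaGrad (Duchi et al., 2011), whose optimality for Lipschitz losses on boxes is studied by Levy & Duchi (2019). Our least-squares analysis uses the offset symmetrization of Liang et al. (2015).

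**Softmax geometry.** The scale $e^\rho$ appears in attention coresets (Liberty et al., 2026), and Sui et al. (2026) study the approximation rank of attention. In those problems the value attached to a key is fixed, while our expert outputs vary arbitrarily with the input. The second moment in Lemma 13 also arises in entropic optimal transport. Stromme (2023) bounds it, for general Lipschitz costs, by a covering number that here has order $\rho^d$. Lemma 13 gives the sharp order $\rho^{d/2}$ for bilinear scores. Maximum diversity is studied by Leinster & Roff (2021).

## 3 Methodology

### 3.1 Deployment Setting and Minimax Risk

Fix a nonempty set $\mathcal Q\subseteq\Delta^{K-1}$ of routing vectors. A *$\mathcal Q$-teacher* is a pair $(\pi,\mu)$, on any input space, with $\pi(x)\in\mathcal Q$ and $\mu(x)\in[-1,1]^K$. For $\theta=(a,b)\in\Theta=[-1,1]^{2K}$, put
$$g_\theta(x)=\sum_{k=1}^K\pi_k(x)\{a_k+b_k\mu_k(x)\}.$$
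We observe $n$ independent copies of $(X,Y)$. Write $m(x)=\mathbb E[Y\mid X=x]$, $R=Y-\hat f(X)$ and $g=m-\hat f$. The risk of a predictor is $\mathcal R(\widehat m)=\|\widehat m-m\|_{L^2(P_X)}^2$.

In the model $R=g_\theta(X)+N(0,1)$, with noise independent of $X$, define
$$\mathfrak M_n(\mathcal Q)=\sup_{\mathcal Q\text{-teachers},\ P_X}\ \inf_{\widehat m}\ \sup_{\theta\in\Theta}\ \mathbb E\,\mathcal R(\widehat m).$$
The estimator is chosen after the teacher and $P_X$. Lower bounds on $\mathfrak M_n$ therefore cover fine-tuning and unlimited unlabeled data. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and universal.

**Remark 1 (Bounded coefficients).** Without a bound on $\theta$, large gains can cancel small routing weights. Any strictly positive routing vector then yields an unrestricted $K$-dimensional regression, and the dependence on $K$ cannot be improved.

### 3.2 Capped Readouts and the Effective Expert Count

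Given caps $\tau\in[0,\infty]^K$, define the capped weights and the lost routing mass by
$$q_k^\tau=\frac{q_k\tau_k}{q_k+\tau_k},\qquad \ell_\tau(q)=\sum_k(q_k-q_k^\tau)=\sum_k\frac{q_k^2}{q_k+\tau_k}\le1 .$$
We use $0/0=0$, and $q_k^\tau=q_k$ when $\tau_k=\infty$. At tolerance $\gamma>0$, the caps have cost $\operatorname{cost}_\gamma(\tau)=\sum_k\min\{1,\tau_k/\gamma\}$. An uncapped expert costs one unit and a tightly capped expert costs a fraction of a unit.

The *effective expert count* and the associated *critical radius* are
$$K_\gamma(\mathcal Q)=\inf\Big\{\operatorname{cost}_\gamma(\tau):\ \sup_{q\in\mathcal Q}\ell_\tau(q)\le\gamma\Big\},\qquad \varepsilon_n(\mathcal Q)=\inf\{\gamma>0:\ K_\gamma(\mathcal Q)\le n\gamma^2\}.$$
We call caps that satisfy the constraint *feasible*. The count is nonincreasing in $\gamma$, is at most $K$, and vanishes for $\gamma\ge1$.

### 3.3 The Capped Correction

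A *sweep* at tolerance $\gamma$ reads routing vectors one at a time. It maintains $t\in[0,\infty)^K$, initially zero. Its current caps are $\tau_k=\gamma t_k$ if $t_k<1$ and $\tau_k=\infty$ otherwise. A vector $q$ with $\ell_\tau(q)\le\gamma$ is skipped. Any other vector triggers the *update*
$$z_k=\lambda\,\frac{q_k}{\gamma}\,\mathbf 1\{t_k<1\},\qquad t_k\leftarrow\sqrt{t_k^2+z_k^2},\tag{1}$$
where $\lambda\in(0,1)$ is chosen so that $\sum_kt_k$ rises by exactly $1/2$. Lemma 8 shows that such a $\lambda$ exists.

The estimator uses $n$ independent unlabeled covariates from $P_X$ in addition to the labeled sample.

**Step 1: Learn the caps.** For $i=0,1,2,\dots$, run a fresh sweep through the unlabeled routing vectors at tolerance $\gamma_i=\sqrt{2^i/n}$. Stop at the first $i$ for which the sweep makes at most $2^i$ updates, and keep its final caps $\tau$. This happens by the time $2^i\ge n$.

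**Step 2: Fit bounded coefficients.** Let $g_\theta^\tau=\sum_k\pi_k^\tau(a_k+b_k\mu_k)$, and return
$$\widehat m_{\rm cap}=\hat f+g^\tau_{\hat\theta},\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^n\{R_i-g_\theta^\tau(X_i)\}^2.\tag{2}$$

Neither step requires knowledge of $\mathcal Q$ or of the teacher's parameters.

## 4 Theoretical Analysis

**Theorem 1 (Minimax risk of every router).** *For every $K$, $\mathcal Q$, $n\ge1$ and $\gamma>0$:*

- *if $n<K_\gamma(\mathcal Q)/\gamma^2$, then $\mathfrak M_n(\mathcal Q)\ge\gamma^2/6400$;*
- *if $n\ge K_\gamma(\mathcal Q)/\gamma^2$, then $\mathfrak M_n(\mathcal Q)\le C\gamma^2$.*

*Consequently $\mathfrak M_n(\mathcal Q)\asymp\varepsilon_n(\mathcal Q)^2$.*

The sweep links the two bounds. A sweep with few updates produces cheap caps. A sweep with many updates identifies inputs on which suitable experts make the set of bounded corrections large in volume.

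**Remark 2 (A specific router).** The hard teacher may use the same routing vector at several inputs. If $\mathcal Q$ is the range of a continuous router on a metric space without isolated points, the lower bound also holds with that router itself; see the end of Appendix A.2.

The upper bound needs neither Gaussian noise nor a correct model.

**Assumption 1 (Bounded readout and residual).** The teacher is a $\mathcal Q$-teacher, and $\mathbb E[R^2\mid X]\le5$ almost surely.

The Gaussian model satisfies this assumption because $|g_\theta|\le2$. Let $\mathcal A=\min_{\theta\in\Theta}\|g-g_\theta\|^2_{L^2(P_X)}$ be the risk of the best bounded correction.

**Theorem 2 (Adaptive certificate).** *Under Assumption 1,*
$$\{\mathbb E\,\mathcal R(\widehat m_{\rm cap})\}^{1/2}\le\mathcal A^{1/2}+C\,\varepsilon_n(\mathcal Q).$$

We now evaluate the rate. Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex. A *softmax router on $\Omega$* has keys $w_1,\dots,w_K\in\Omega$ and arbitrary biases $c_k\in\mathbb R$. Its routing set consists of the vectors
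$$q_k(u)=\frac{\exp(\langle w_k,u\rangle+c_k)}{\sum_l\exp(\langle w_l,u\rangle+c_l)},\qquad u\in\Omega .$$
The feature $u=u(x)$ may be the output of any network. The *maximum diversity* of $\Omega$ is
$$\mathsf D(\Omega)=\Big(\min\ \mathbb E\,e^{-\|V-V'\|^2/2}\Big)^{-1},$$
where the minimum is over the common law of independent points $V,V'\in\Omega$.

**Theorem 3 (Dense softmax routers).** *For all $n$, $K$ and $\Omega$,*
$$\sup_{\text{softmax routers on }\Omega}\mathfrak M_n(\mathcal Q)\ \asymp\ \min\Big\{1,\ \frac Kn,\ \sqrt{\frac{\mathsf D(\Omega)}n}\Big\}.$$
*For each $K$ and $\Omega$, a single router attains the lower bound for all $n$.*

Thus, for small $\gamma$, the worst-case label cost of risk $\gamma^2$ has order $\min\{K/\gamma^2,\mathsf D/\gamma^4\}$. Experts beyond the first $\mathsf D/\gamma^2$ do not raise its order.

If $\max_k\|w_k\|\cdot\sup_x\|u(x)\|\le\rho$, a rescaling places both keys and features in the ball of radius $\sqrt\rho$.

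**Corollary 4 (Logit scale and dimension).** *For this ball,*
$$\max\Big\{e^{\rho-\rho^2/(2d)},\ \frac{(\rho/2)^{d/2}}{\Gamma(1+d/2)}\Big\}\le\mathsf D\le\min\{e^\rho,\ e^2(1+2\sqrt\rho)^d\}.$$
*Hence $\mathsf D$ in Theorem 3 can be replaced by $e^\rho$ when $d\ge\rho^2$. In every dimension it can be replaced by $(1+\rho)^{d/2}$, with constants that depend only on $d$.*

Balanced sparse routers behave differently.

**Proposition 5 (Balanced top-$s$ routers).** *Suppose that every $q\in\mathcal Q$ has at most $s$ nonzero entries, and that some distribution on $\mathcal Q$ has mean $(1/K,\dots,1/K)$. Then*
$$\mathfrak M_n(\mathcal Q)\ge c\min\{1,K/n,\sqrt{K/(sn)}\}.$$
*If $\|q\|_2^2\le\beta/s$ on $\mathcal Q$, then $\mathfrak M_n(\mathcal Q)\le C\min\{1,K/n,\sqrt{\beta K/(sn)}\}$.*

For fixed $s$, the label scale $K$ proposed by Anonymous (2026) is therefore necessary for every balanced router, in the worst case over its experts.

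## 5 Separating Examples

ATF-kNN divides each readout feature by its sample standard deviation. This removes the information about which experts carry substantial weight.

**Proposition 6 (Standardization).** *Let $K$ be even and $2\le n\le K/(4G)$. Run ATF-kNN with any number of unlabeled covariates, and select its hyperparameters by any rule from a fixed list of $G$ settings with positive ridge penalty. There is a teacher with a softmax router on $[-1,1]$, and a deployment law in the model of Section 3.1, for which its expected risk is at least $1/32$. On the same problem, $\mathbb E\,\mathcal R(\widehat m_{\rm cap})\le C/\sqrt n$.*

One might instead drop the standardization and simply constrain the coefficients. Least squares is known to be suboptimal on some large classes (Birgé & Massart, 1993), and this occurs here.

**Proposition 7 (Least squares without caps).** *For infinitely many $n$, there is a problem with $K=n^{9/8}$ that satisfies Assumption 1 with $\mathcal A=0$ and has the following property. The estimator (2) with all $\tau_k=\infty$ has expected risk at least $cn^{-1/4}$, while $\mathbb E\,\mathcal R(\widehat m_{\rm cap})\le Cn^{-1/2}$.*

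## 6 Discussion and Conclusion

For bounded correction in the worst case over experts, the effective count $K_\gamma$ takes the place of the parameter count. At small tolerance it has order $K$ for balanced routers with boundedly many active experts. For dense softmax routers of bounded logit scale, it is bounded independently of $K$.

A particular collection of experts, or a particular covariate law, may be easier than this worst case. We have not treated noise much smaller than the coefficient bound. Theorem 2 holds in expectation and compares with bounded corrections, so it does not contain the high-probability certificate of Anonymous (2026), which compares with the whole readout span.

## Appendix A: Proofs

### A.1 Geometry of a Sweep

**Lemma 8 (Sweep invariants).** *Update (1) is well defined. Suppose a sweep has made $T$ updates, with vectors $z_1,\dots,z_T$, and has reached the state $t$. Then*
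$$t_k^2=\sum_jz_{jk}^2,\qquad t_k\le\tfrac32,\qquad \operatorname{cost}_\gamma(\tau)\le\sum_kt_k=\frac T2,\qquad \sum_{k:\,t_k>0}\frac{z_{jk}^2}{t_k}\le1\quad(j\le T).$$

*Proof.* Put $y=q/\gamma$. An update is triggered when $\sum_{k:t_k<1}y_k^2/(y_k+t_k)>1$. Since
$$\sqrt{t_k^2+y_k^2}-t_k=\frac{y_k^2}{\sqrt{t_k^2+y_k^2}+t_k}\ge\frac{y_k^2}{2(y_k+t_k)},$$
the choice $\lambda=1$ would raise $\sum_kt_k$ by more than $1/2$. Continuity gives the required $\lambda\in(0,1)$.

A coordinate changes only while it is below $1$, and then by at most $1/2$. The first three claims follow. For the last, let $t^-$ and $t^+$ be the states before and after update $j$. Then $z_{jk}^2=(t_k^+-t_k^-)(t_k^++t_k^-)\le2t_k(t_k^+-t_k^-)$. Divide by $t_k$ and sum over $k$. ∎

From now on we ignore experts with $t_k=0$. The next lemma uses the random-sign determinant identity of Godsil & Gutman (1981) and a volume estimate in the spirit of Ball (1991). We also use the zonotope formula (Shephard, 1974): for a matrix $\Phi$ with $p$ rows,
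$$\operatorname{vol}\{\Phi b:\|b\|_\infty\le1\}=2^p\sum_{|I|=p}|\det\Phi_I|,$$
where $\Phi_I$ is the submatrix with column set $I$.

**Lemma 9 (A large set of corrections).** *Suppose $T\ge1$, and let $p=\lceil T/10\rceil$. There are a set $J$ of $p$ updates and signs $\xi_{jk}$ with the following properties. Let $\Phi=(\xi_{jk}z_{jk})_{j\in J,\,k}$ and $Z=\{\Phi b:\|b\|_\infty\le1\}$. Then $\operatorname{vol}(Z)\ge2^{-p}$, and some positive definite matrix $M$ satisfies*
$$\operatorname{tr}M\le p,\qquad v^\top M^{-1}v\le5p\quad\text{for all }v\in Z.$$

*Proof.* *Choice of rows.* Let $A_{jk}=z_{jk}^2/t_k$. By Lemma 8, its row sums are at most $1$, its column sums are at most $3/2$, and its total mass is $T/2$. A matching is a set of entries in distinct rows and distinct columns, and its weight is their product.

The rows and columns of a matching of size $i\le p-1<T/10$ carry mass at most $5i/2<T/4$. The entries that extend it therefore have total mass at least $T/4$. Building matchings one entry at a time, and dividing by the number of orderings, shows that matchings of size $p$ have total weight at least $(T/4)^p/p!$. There are at most $T^p/p!$ possible row sets. Hence, for some row set $J$, the matchings with row set $J$ have total weight at least $4^{-p}$.

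*Choice of signs.* Draw independent uniform signs and put $M=\Phi\operatorname{diag}(1/t_k)\Phi^\top$. The Cauchy–Binet formula gives
$$\det M=\sum_{|I|=p}\frac{(\det\Phi_I)^2}{\prod_{k\in I}t_k}.$$
When each squared determinant is expanded, terms from two different permutations have mean zero. So $\mathbb E\det M$ is the total weight of the matchings with row set $J$. Fix signs with $\det M\ge4^{-p}$.

*Volume.* Column $k$ of $\Phi$ has norm at most $t_k$, so $|\det\Phi_I|\le\prod_{k\in I}t_k$ by Hadamard's inequality. Thus $\sum_I|\det\Phi_I|\ge\det M$, and $\operatorname{vol}(Z)\ge2^{-p}$.

*Ellipsoid.* The diagonal entries of $M$ are row sums of $A$, so $\operatorname{tr}M\le p$. With $\Psi=\Phi\operatorname{diag}(t_k^{-1/2})$, the matrix $\Psi^\top M^{-1}\Psi$ is an orthogonal projection. Therefore
$$(\Phi b)^\top M^{-1}\Phi b\le\sum_kt_kb_k^2\le T/2\le5p.\qquad∎$$

### A.2 The Lower Bound

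**Lemma 10 (Updates force risk).** *If a sweep at tolerance $\gamma$ makes $T\ge1$ updates on vectors from $\mathcal Q$, then for every $n$,*
$$\mathfrak M_n(\mathcal Q)\ge\min\{\gamma^2,T/n\}/6400 .$$

*Proof.* Take $p,J,\Phi,Z,M$ from Lemma 9, and let $q_j$ be the vector that triggered update $j$. Let $P_X$ be uniform on distinct inputs $x_j$, $j\in J$, with
$$\pi(x_j)=q_j,\qquad \mu_k(x_j)=\gamma\,\xi_{jk}z_{jk}/q_{jk}.$$
We set $\mu_k(x_j)=0$ when $z_{jk}=0$. By (1), this is a $\mathcal Q$-teacher.

Put $\eta^2=\min\{\gamma^2,p/n\}$. Zero offsets and gains $(\eta/\gamma)b$ give the residual $g(x_j)=\eta(\Phi b)_j$. Every vector in $\eta Z$ is therefore an admissible residual. Let the residual be $\eta V$, with $V$ uniform on $Z$, and put $S=\mathbb EVV^\top$.

In an orthonormal eigenbasis of $M$, the Cauchy–Schwarz inequality gives
$$\sum_j\sqrt{S_{jj}}\le\{\operatorname{tr}M\cdot\operatorname{tr}(M^{-1}S)\}^{1/2}\le\sqrt5\,p.$$
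Let $N$ be the diagonal matrix that counts the labels at each input, so that $\mathbb EN=(n/p)I$. Gaussian laws maximize entropy for given second moments, and $\log\det$ is concave. Since $\eta^2n/p\le1$, the mutual information satisfies
$$I(V;\text{data})\le\tfrac12\,\mathbb E\log\det(I+\eta^2S^{1/2}NS^{1/2})\le\tfrac12\log\det(I+S)\le\tfrac12\sum_j\sqrt{S_{jj}}\le\tfrac{\sqrt5}2\,p.$$
The third inequality uses Hadamard's inequality in the same eigenbasis and $\log(1+x)\le\sqrt x$.

The conditional differential entropy thus obeys $h(V\mid\text{data})\ge-p\log2-\sqrt5\,p/2$. By the maximum-entropy bound (Cover & Thomas, 2006, Chapter 8), every estimator $\widehat V$ satisfies
$$\frac1p\,\mathbb E\|\widehat V-V\|^2\ge\frac{e^{2h(V\mid\text{data})/p}}{2\pi e}\ge\frac{e^{-\sqrt5}}{8\pi e}>\frac1{640}.$$
A predictor defines $\widehat V_j=\{\widehat m(x_j)-\hat f(x_j)\}/\eta$, and its risk equals $\eta^2\|\widehat V-V\|^2/p$. Finally, $\eta^2\ge\min\{\gamma^2,T/n\}/10$. ∎

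The construction needs only $\pi(x_j)\ge\lambda_jq_j$ coordinatewise, where $\lambda_j<1$ is the multiplier of update $j$. One then divides by $\pi_k(x_j)$ in place of $q_{jk}$. For a continuous router, this inequality holds in a neighborhood of any preimage of $q_j$. If there are no isolated points, the $x_j$ can be chosen distinct, which proves Remark 2.

### A.3 Least Squares with Fixed Caps

**Lemma 11.** *Suppose Assumption 1 holds. Fix caps whose finite entries are below $\gamma$, and put $\kappa=\operatorname{cost}_\gamma(\tau)$ and $\delta^2=\mathbb E\,\ell_\tau(\pi(X))^2$. The estimator (2) with these caps satisfies*
$$\{\mathbb E\,\mathcal R(\widehat m)\}^{1/2}\le\mathcal A^{1/2}+C(\kappa/n+\gamma^2+\delta^2)^{1/2}.$$

*Proof.* Let $\theta^\star$ attain $\mathcal A$, and put $f^\star=g^\tau_{\theta^\star}$. Since $|g_\theta-g_\theta^\tau|\le2\ell_\tau(\pi)$, we have $\|f^\star-g\|\le\mathcal A^{1/2}+2\delta$.

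Write $\zeta=R-f^\star(X)$ and $h=g_\theta^\tau-f^\star$, so that $|h|\le4$. Let $P$ and $P_n$ denote population and sample averages. The class is convex, so first-order optimality gives $P_n(\zeta\hat h-\hat h^2)\ge0$ for the fitted $\hat h$. Adding twice this quantity yields
$$\mathcal R(\widehat m)-\|f^\star-g\|^2=P(\hat h^2-2\zeta\hat h)\le(P_n-P)\big(2\zeta\hat h-\tfrac32\hat h^2\big)-\tfrac12(P+P_n)\hat h^2.$$
Symmetrize with an independent sample. With independent uniform signs $\sigma_i$ and $h_i=h(X_i)$, the expectation of the right side is at most
$$\frac2n\,\mathbb E\sup_h\sum_i\Big\{\sigma_i\big(2\zeta_ih_i-\tfrac32h_i^2\big)-\tfrac12h_i^2\Big\}.$$

The contraction inequality of Meir & Zhang (2003, Lemma 5) states that, for any function $F$ and any $L_i$-Lipschitz functions $\varphi_i$,
$$\mathbb E_\sigma\sup_h\Big\{F(h)+\sum_i\sigma_i\varphi_i(h_i)\Big\}\le\mathbb E_\sigma\sup_h\Big\{F(h)+\sum_i\sigma_iL_ih_i\Big\}.$$
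Here we may take $L_i=2|\zeta_i|+12$. With $v_i=\sigma_iL_i$, we obtain
$$\mathbb E\,\mathcal R(\widehat m)-\|f^\star-g\|^2\le\frac2n\,\mathbb E\sup_h\Big\{\langle v,h\rangle-\tfrac12\|h\|_2^2\Big\}.\tag{3}$$
Given the covariates, the $v_i$ are independent and centered, with standard deviation at most $2(\sqrt5+2)+12\le21$.

At most $\kappa$ experts are uncapped. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of their feature columns, which has dimension at most $2\kappa$. The coefficients of $h$ lie in $[-2,2]$, so the supremum in (3) is at most
$$\tfrac12\|\Pi v\|_2^2+2\sum_{\phi}|\langle v,(I-\Pi)\phi\rangle|,$$
where $\phi$ ranges over the feature columns of experts with $0<\tau_k<\infty$. Given the covariates, this has expectation at most
$$21^2\kappa+84\sum_{k:\,0<\tau_k<\infty}\Big(\sum_i\pi_k^\tau(X_i)^2\Big)^{1/2}.$$

The finite caps sum to at most $\kappa\gamma$, and $(q_k^\tau)^2/\tau_k\le q_k^2/(q_k+\tau_k)$. By Cauchy–Schwarz, the last sum is at most $\{\kappa\gamma\sum_i\ell_\tau(\pi(X_i))\}^{1/2}$, whose expectation is at most $\sqrt{\kappa\gamma n\delta}$. Hence
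$$\mathbb E\,\mathcal R(\widehat m)\le(\mathcal A^{1/2}+2\delta)^2+C\big(\kappa/n+\sqrt{\gamma\delta\kappa/n}\big).$$
Use $\sqrt{\gamma\delta\kappa/n}\le\kappa/n+\gamma^2+\delta^2$ and take square roots. ∎

### A.4 The Characterization and the Adaptive Certificate

*Proof of Theorem 1.* Suppose $K_\gamma>n\gamma^2$. Feed the sweep vectors of $\mathcal Q$ that trigger an update, allowing repetitions, for as long as one exists. By Lemma 8, the process stops after $T\le3K$ updates. Its final caps are feasible, so $T/2\ge K_\gamma>n\gamma^2$. Lemma 10 gives the first claim.

Suppose $K_\gamma\le n\gamma^2$. Choose feasible caps of cost at most $2n\gamma^2$. Raising every cap that is at least $\gamma$ to infinity preserves both cost and feasibility. Lemma 11, with $\mathcal A=0$ and $\delta\le\gamma$, gives the second claim.

By monotonicity of $K_\gamma$, the first case holds for all $\gamma<\varepsilon_n$ and the second for all $\gamma>\varepsilon_n$. ∎

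*Proof of Theorem 2.* Let $\hat\gamma$ be the tolerance selected in Step 1. We first show that, almost surely,
$$\hat\gamma^2\le C\,\mathfrak M_n(\mathcal Q).\tag{4}$$
If the selected index is positive, the preceding sweep had squared tolerance $\hat\gamma^2/2$ and made more than $n\hat\gamma^2/2$ updates. Lemma 10 then gives (4). Otherwise $\hat\gamma^2=1/n$. A sweep at tolerance $1/2$ always updates on its first vector, so Lemma 10 gives $\mathfrak M_n\ge c/n$, and (4) holds again.

Next we show that the learned caps work on fresh inputs. Consider the sweep at $\gamma_i$, whether or not Step 1 reaches it. Let $T_i$ be its number of updates, and let $v_i=P_X\{\ell_\tau(\pi(X))>\gamma_i\}$ for its final caps. Let $B_j$ indicate an update at covariate $j$, and let $r_j$ be its conditional mean given the earlier covariates. Caps only increase, so $r_j\ge v_i$ for all $j$. Also
$$\mathbb E[e^{r_j/2-B_j}\mid\text{past}]=e^{r_j/2}\{1-(1-e^{-1})r_j\}\le1.$$
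Thus $W_i=nv_i/2-T_i$ satisfies $\mathbb Ee^{W_i}\le1$, and
$$\sum_{i\ge0}\mathbb E(W_i-2^i)_+\le\sum_{i\ge0}e^{-2^i}<1.$$
At the selected index, $T_i\le2^i=n\hat\gamma^2$. Writing $\hat v$ for the corresponding $v_i$, we get
$$n\hat v/2\le2n\hat\gamma^2+\sum_i(W_i-2^i)_+ .$$
Since $\hat\gamma^2\ge1/n$, it follows that $\mathbb E\hat v\le6\,\mathbb E\hat\gamma^2$.

Apply Lemma 11 conditionally on the unlabeled sample. We have $\kappa\le n\hat\gamma^2$ by Lemma 8, and $\delta^2\le\hat\gamma^2+\hat v$ because $\ell_\tau\le1$. Minkowski's inequality gives
$$\{\mathbb E\,\mathcal R(\widehat m_{\rm cap})\}^{1/2}\le\mathcal A^{1/2}+C(\mathbb E\hat\gamma^2)^{1/2}.$$
Now use (4) and Theorem 1. ∎

### A.5 Softmax and Sparse Routers

Fix $S>0$. The definition of $\varepsilon_n$ gives two implications, which we combine with Theorem 1 below.

- If $K_\gamma\le S/\gamma^2$ for all $\gamma$, then $\varepsilon_n^2\le\min\{1,K/n,\sqrt{S/n}\}$.
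- If $K_\gamma\ge c\min\{K,S/\gamma^2\}$ for all $\gamma\le1/16$, then $\varepsilon_n^2\ge\min\{1/256,\,cK/n,\,\sqrt{cS/n}\}$.

**Lemma 12 (Lower bound on the count).** *Let $q$ be a random element of $\mathcal Q$, and let $\alpha>0$. Suppose that $L\ge1$ experts each satisfy $\mathbb E[q_k\mathbf 1\{q_k\ge\alpha\}]\ge1/(4L)$. Then for $\gamma\le1/16$,*
$$K_\gamma(\mathcal Q)\ge\frac L2\min\Big\{1,\frac\alpha{16\gamma^2}\Big\}.$$

*Proof.* For feasible caps, summing over these experts gives
$$\gamma\ge\mathbb E\,\ell_\tau(q)\ge\frac1{4L}\sum_k\frac\alpha{\alpha+\tau_k}.$$
At least $L/2$ of them therefore have $\alpha/(\alpha+\tau_k)\le8\gamma$. For $\gamma\le1/16$, this implies $\tau_k\ge\alpha/(16\gamma)$. ∎

**Lemma 13 (Second moment of a softmax router).** *Consider a softmax router on $\Omega$. Let $U$ be any random point of $\Omega$, and put $\nu_k=\mathbb E\,q_k(U)$. Then*
$$S:=\sum_k\frac{\mathbb E\,q_k(U)^2}{\nu_k}\le\mathsf D(\Omega).$$

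*Proof.* The measure $q_k(u)^2\nu_k^{-1}P_U(du)$ on pairs $(u,k)$ has total mass $S$. Push it forward to the midpoint $(u+w_k)/2$, which lies in $\Omega$. Let $U'$ be an independent copy of $U$, and write $q=q(U)$ and $q'=q(U')$. The definition of $\mathsf D$ gives
$$\frac{S^2}{\mathsf D}\le\mathbb E\sum_{k,l}\frac{q_k^2\,q_l'^2}{\nu_k\nu_l}\exp\Big(-\frac{\|(U-U')+(w_k-w_l)\|^2}8\Big).$$
Since $\|x+y\|^2\ge4\langle x,y\rangle$, the exponential is at most
$$\exp\big(-\tfrac12\langle U-U',w_k-w_l\rangle\big)=\Big(\frac{q_l\,q_k'}{q_k\,q_l'}\Big)^{1/2}.$$
The biases and the normalizing sums cancel in this ratio. By the arithmetic–geometric mean inequality, each summand is then at most
$$\frac{\{(q_k^2\,q_l\,q_l')(q_l'^2\,q_k\,q_k')\}^{1/2}}{\nu_k\nu_l}\le\frac{q_k^2\,q_l\,q_l'+q_l'^2\,q_k\,q_k'}{2\nu_k\nu_l}.$$
In the first term, use $\mathbb Eq_l'=\nu_l$ and then $\sum_lq_l=1$. It contributes $S/2$, and the second term does likewise. Hence $S^2/\mathsf D\le S$. ∎

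*Proof of Theorem 3.* *Upper bound.* The function $(P_U,\nu)\mapsto\mathbb E\sum_kq_k(U)^2/\nu_k$ is linear and continuous in $P_U$, which ranges over a weakly compact convex set. It is convex and continuous in the strictly positive probability vector $\nu$. Sion's (1958) minimax theorem therefore allows the maximum and infimum to be exchanged, and Lemma 13 gives
$$\inf_\nu\ \max_{u\in\Omega}\ \sum_kq_k(u)^2/\nu_k\le\mathsf D.$$
For any $S>\mathsf D$, a suitable $\nu$ thus makes $\tau_k=S\nu_k/\gamma$ feasible, at cost at most $S/\gamma^2$. So $K_\gamma\le\mathsf D/\gamma^2$.

*Lower bound.* Draw $\lceil\mathsf D/2\rceil$ independent points $v_j$ from a law attaining the minimum in the definition of $\mathsf D$. Each sum $\sum_{l\ne j}e^{-\|v_j-v_l\|^2/2}$ has mean at most $1/2$. By Markov's inequality, some realization has at least $\mathsf D/4$ points whose sum is at most $1$. Keep $H$ of these points, with $\min\{K,\mathsf D/4\}\le H\le K$.

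Split the experts into $H$ nonempty groups $G_j$ of size at most $2K/H$. Give each expert in $G_j$ the key $v_j$ and the bias $-\|v_j\|^2/2-\log|G_j|$. At $u=v_j$, the total weight of group $l$ is proportional to $e^{-\|v_j-v_l\|^2/2}$. Group $j$ therefore receives at least $1/2$, and each of its experts receives at least $H/(4K)$.

Apply Lemma 12 with $u$ uniform on the retained points, $L=K$ and $\alpha=H/(4K)$. For $\gamma\le1/16$, it gives
$$K_\gamma\ge\tfrac12\min\{K,H/(64\gamma^2)\}\ge\tfrac12\min\{K,\mathsf D/(256\gamma^2)\}.\qquad∎$$

*Proof of Corollary 4.* On the ball, $\mathbb E\|V-V'\|^2/2\le\rho$, so Jensen's inequality gives $\mathsf D\le e^\rho$. The ball can be partitioned into at most $(1+2\sqrt\rho)^d$ sets of diameter at most $2$. Two independent points share a set with probability at least the reciprocal of that number, which gives the second upper bound.

The uniform law on $\{\pm\sqrt{\rho/d}\}^d$ has
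$$\mathbb Ee^{-\|V-V'\|^2/2}=e^{-\rho}\cosh(\rho/d)^d\le e^{-\rho+\rho^2/(2d)}.$$
For the uniform law on the ball, the same expectation is at most $(2\pi)^{d/2}/\operatorname{vol}(\Omega)$. These give the two lower bounds. The final statements also use $\mathsf D\ge1$. ∎

*Proof of Proposition 5.* Under the balanced distribution, $\sum_k\mathbb P(q_k>0)\le s$. So $L\ge K/2$ experts have $\mathbb P(q_k>0)\le2s/K$. With $\alpha=1/(4s)$, each of them satisfies
$$\mathbb E[q_k\mathbf 1\{q_k\ge\alpha\}]\ge\frac1K-\frac{2s\alpha}K=\frac1{2K}\ge\frac1{4L}.$$
Lemma 12 gives $K_\gamma\ge\frac K4\min\{1,1/(64s\gamma^2)\}$ for $\gamma\le1/16$. For the upper bound, the constant caps $\tau_k=\beta/(s\gamma)$ are feasible and cost at most $\beta K/(s\gamma^2)$. ∎

### A.6 The Separating Examples

*Proof of Proposition 6.* We use a dimension argument of the kind presented by Hsu (2025). Let $X=(u,\xi)$ be uniform on $[-1,1]\times\{\pm1\}^K$, and put $\mu_k(X)=\xi_k$. The first $K/2$ experts have key $1$ and the others have key $-1$. The biases are $\log\nu_k$, where the $\nu_k>0$ sum to one within each half. Then
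$$\pi_k(X)=\nu_k\,e^{w_ku}/(2\cosh u).$$
For $j\le K/2$, problem $j$ has $\nu_j=1/2$ and residual $g_j=\pi_j\mu_j$. These residuals are orthogonal and have equal norms. Since $\mathbb E\,e^u/(2\cosh u)=1/2$, Jensen's inequality gives $\|g_j\|^2\ge1/16$.

Each feature $\pi_k$ or $\pi_k\mu_k$ changes between problems only by a positive constant factor. Its sample standard deviation is almost surely positive. The standardized features are therefore the same functions in all $K/2$ problems.

For fixed hyperparameters and covariates, both the imputation and the ridge fit are linear in the $n$ labeled residuals, with coefficients determined by the standardized features. Whichever of the $G$ settings is selected, the correction lies in a space $E$ of dimension at most $Gn$ that does not depend on $j$. By Bessel's inequality, the projections of the $g_j$ onto $E$ have squared norms summing to at most $Gn\|g_1\|^2$. The risk averaged over $j$ is thus at least
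$$\tfrac1{16}(1-2Gn/K)\ge\tfrac1{32}.$$
The bound for $\widehat m_{\rm cap}$ follows from Theorems 1–3 and $\mathsf D([-1,1])\le e$. ∎

*Proof of Proposition 7.* For a large integer $l$, put $n=l^8$, $K=l^9$ and $\delta=l^{-2}$. Let $X$ be uniform on $\{1,\dots,K\}$, and set
$$\pi_k(j)=(1-\delta)/K+\delta\,\mathbf 1\{k=j\},\qquad\mu\equiv0,\qquad Y=1+\sigma,$$
where $\sigma$ is an independent uniform sign. The offsets $a\equiv1$ give $\mathcal A=0$.

The caps $\tau_k=1/(K\delta)$ lose mass at most $3\delta$. At that tolerance they cost at most $1/(3\delta^2)\le n(3\delta)^2$. Hence $\varepsilon_n^2\le9n^{-1/2}$, and Theorem 2 gives the upper bound.

For the uncapped fit, write $a=\mathbf 1-v$ with $v\in[0,2]^K$, and let $\bar v$ be the mean of $v$. The prediction at $j$ is $1-e_v(j)$, where $e_v(j)=(1-\delta)\bar v+\delta v_j$. The risk is therefore at least $\bar v^2$. Least squares maximizes
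$$F(v)=-2\sum_i\sigma_ie_v(X_i)-\sum_ie_v(X_i)^2.$$

Let $N_2$ count the pairs of equal sample inputs, so that $\mathbb EN_2\le n/(2l)$. For every $v$,
$$F(v)\le4\Big|\sum_i\sigma_i\Big|+2\delta(K\bar v+2N_2).$$
Since $\sqrt n=o(\delta n)$, the maximizer satisfies $\mathbb EF(v)\le2\delta K\,\mathbb E\bar v+o(\delta n)$.

For comparison, set $v_j^0=1/2$ if $j$ occurs exactly once in the sample and has negative noise, and $v_j^0=0$ otherwise. The number $N_1$ of such inputs has mean $(1/2-o(1))n$, and $\bar v^0\le1/(2l)$. Thus
$$\mathbb EF(v^0)\ge\delta\,\mathbb EN_1-\sqrt n/l-\tfrac n4(1/l+\delta)^2=(\tfrac14-o(1))\,\delta n.$$
The maximizer therefore has $\mathbb E\bar v\ge(1/8-o(1))/l$. By Jensen's inequality, its expected risk is at least $(1/64-o(1))\,n^{-1/4}$. ∎
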